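# What Programs with Expectation, Optimization, and Root-Finding Can Define

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable languages such as $\lambda_S$ provide integration, optimization, and root-finding, but no general recursion. We determine exactly what such programs can define, in two settings.

The first is a total language, $\lambda_G$, whose primitives are rational constants, addition, multiplication, sine, differentiation, and Gaussian expectation. A function $\mathbb R^n\to\mathbb R$ is a $\lambda_G$ program if and only if it satisfies polynomially weighted Gevrey bounds and is computable to $N$ bits on $[-N,N]^n$ by uniform polynomial-size, constant-depth threshold circuits. The program equals the function everywhere, so differentiating it gives the function's derivatives of all orders. Consequently, uniformly monotone root-finding is definable, while solving linear differential equations is not, unless the counting hierarchy equals PSPACE.

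The second setting is the values of $\lambda_S$ programs, interpreted in the Scott model over the interval reals. With either maximization or root-finding, every computable element of every finite type is definable, including the fixed-point operators. Integration defines every computable first-order element, but it does not define maximization on interval-valued functions, even if recursion is added. These results concern values and make no claim about derivative towers.

## 1 Introduction

Training objectives are often written with operators that bind a variable. A typical one is the Gaussian average

$$\ell(\theta)=\mathbb E_{t\sim\mathcal N(0,1)}\big[f(\mu(\theta)+\sigma(\theta)t)\big].$$

Others maximize over a compact set or solve an equation. Sherman, Michel, and Carbin [2021] made integration over $[0,1]$, optimization, and root-finding first-class in a differentiable language, $\lambda_S$. They gave it a sound, computable semantics and illustrated its reach by examples.

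This leaves open which functions are programs. The standard completeness theorems for real-number languages construct a function as the limit of a recursion. But $\lambda_S$ has no general recursion, no limit operator, and no branching on reals. Its programs are closed formulas, and one might expect few functions to have such a formula. We show that, in the two settings below, having one is equivalent to a computational condition.

***Approach.*** Sine marks the integers inside the real line, so an integral can act as a sum and a maximum can act as a search. The difficulty is to make these simulations exact, because no limit operator is available to remove an error afterwards. In the smooth setting, exactness comes from an oscillatory Gaussian average that vanishes on a half-line. In the interval setting, it comes from bounded uncertainty that can be multiplied away.

***Contributions.***

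1. We introduce $\lambda_G$, which keeps the polynomial arithmetic, sine, and differentiation of $\lambda_S$ and takes Gaussian expectation as its integral. Its programs of type $\mathbb R^n\to\mathbb R$ are exactly the tempered Gevrey functions computable in uniform $\mathsf{TC}^0$ (Theorem 4.1).
2. We deduce that $\lambda_G$ can solve $f(x,y)=0$ for $y$ whenever $f$ is a program with $\partial_yf\ge1$. It cannot solve all linear differential equations with skew-symmetric program coefficients unless $\mathsf{CH}=\mathsf{PSPACE}$ (§5).
3. We prove that the first-order constants of $\lambda_S$, with either `max01` or `firstRoot`, define all computable elements of the interval-domain model at all finite types. With `integral01` they do so at first-order types, but not at all types (Theorem 6.1). This part concerns values only.

## 2 An Introduction to $\lambda_G$

The primitive `gauss f` is the mean of `f` under the standard normal distribution. Here is a small library.

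```
let cos x        = 1 - 2 * (sin (x/2))²
let bell x       = gauss (λ t ⇒ cos (x * t))
let expo f       = gauss (λ a ⇒ gauss (λ b ⇒ f ((a² + b²)/2)))
let integral01 f = gauss (λ a ⇒ gauss (λ b ⇒ f (bell a * bell b)))
let flat x       = expo (λ s ⇒ s * cos (s² * x - s))
```

The function `bell` is $e^{-x^2/2}$. For independent standard normals $a,b$, the variable $s=(a^2+b^2)/2$ is exponential with mean 1, and $e^{-s}$ is uniform on $[0,1]$. Thus `expo f` is $\int_0^\infty e^{-s}f(s)\,ds$, and `integral01 f` is $\int_0^1f$.

The last program is not analytic. The Lévy distribution has density $(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$ on $x>0$ and Laplace transform $e^{-\sqrt{2\lambda}}$ [Feller 1971]. Its characteristic function at $\omega>0$ is therefore $e^{-(1-i)\sqrt\omega}$. Fourier inversion, with the substitution $\omega=s^2$, gives

$$\varphi(x):=\int_0^\infty e^{-s}s\cos(s^2x-s)\,ds=\begin{cases}\sqrt{\pi/8}\;x^{-3/2}e^{-1/(2x)}&x>0,\\0&x\le0.\end{cases}\tag{1}$$

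So `flat` is a smooth substitute for ReLU. From it we will obtain exact cutoffs, division, rounding, and sums.

## 3 Syntax and Semantics

For a vector $x$, we write $|x|$ for the maximum norm. For a multi-index $\alpha$, we write $|\alpha|$ for its order.

### 3.1 The Smooth Language

The language $\lambda_G$ is the simply typed lambda calculus with products and a ground type $\mathsf R$. Its constants are the rationals, $+$, $\times$, $\sin$, and

$$\mathsf{gauss}:(\mathsf R\to\mathsf R)\to\mathsf R,\qquad \mathsf{deriv}:(\mathsf R\to\mathsf R)\to\mathsf R\to\mathsf R.$$

A closed term of type $\mathsf R^n\to\mathsf R$ normalizes to a first-order formula, and we give that formula its ordinary meaning. The programs therefore denote the least class $\mathcal G$ of functions $\mathbb R^n\to\mathbb R$, $n\ge0$, that contains the rational constants, projections, $+$, $\times$, and $\sin$, and is closed under composition, partial differentiation, and

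$$f\longmapsto\big(x\mapsto\mathbb E_{t\sim\mathcal N(0,1)}f(x,t)\big).$$

Proposition 4.2 shows that these operations are always defined.

Throughout, $\mathsf{TC}^0$ means DLOGTIME-uniform threshold circuits of polynomial size and constant depth. Rationals are given as pairs of binary integers.

**Definition 3.1.** A function $f:\mathbb R^n\to\mathbb R$ is *tempered Gevrey* if it is $C^\infty$ and there is an integer $C\ge1$ such that, for all integers $N\ge2$,

$$|\partial^\alpha f(x)|\le N^{C(|\alpha|+1)}\qquad\text{whenever }|x|\le N\text{ and }|\alpha|\le N.$$

It is *$\mathsf{TC}^0$-computable* if some $\mathsf{TC}^0$ function, given $N\ge2$ in unary and $x\in\mathbb Q^n$ with $|x|\le N$, returns a rational within $2^{-N}$ of $f(x)$. We write $\mathcal C$ for the class of functions with both properties.

We use two published results.

* **(T1)** $\mathsf{TC}^0$ functions are closed under composition and polynomially many parallel calls. They include division, iterated addition, and iterated multiplication of integers, and hence of rationals [Hesse et al. 2002].
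* **(T2)** A language is in $\mathsf{TC}^0$ exactly when it is defined by a first-order sentence with majority quantifiers. The variables range over input positions, and the atomic predicates are the input bit, order, and the graphs of $+$ and $\times$ [Barrington et al. 1990; Immerman 1999].

### 3.2 The Interval Values of $\lambda_S$

Let $\mathcal R$ consist of the nonempty compact intervals and $\bot=\mathbb R$, ordered by reverse inclusion $\sqsubseteq$. We identify reals with singletons. For $z\ne\bot$, write $z=[z^-,z^+]$. The notation $z>0$ means that every point of $z$ is positive, and likewise for $z<0$.

Set $D_{\mathsf R}=\mathcal R$. Interpret products as products, and let $D_{\sigma\to\tau}$ be the Scott-continuous maps from $D_\sigma$ to $D_\tau$.

Let $\Lambda$ be the simply typed calculus with rational constants, $+$, $-$, $\times$, reciprocal, $\max$, and $\sin$. Each operation returns its exact range on compact arguments. It returns $\bot$ if an argument is $\bot$, or if it inverts an interval containing 0. The one exception is $\sin\bot=[-1,1]$, as given by the hull extension of Sherman et al. Our construction relies on this exception.

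We extend $\Lambda$ by the following constants, where $t$ ranges over the reals in $[0,1]$:

$$\begin{aligned}
\mathsf{integral01}\,f&=\Big[\textstyle\int_0^1f(t)^-dt,\ \int_0^1f(t)^+dt\Big],\\
\mathsf{max01}\,f&=\big[\textstyle\sup_tf(t)^-,\ \sup_tf(t)^+\big],\\
\mathsf{firstRoot}\,f&=\big[\sup\{t:f(s)>0\text{ for all }s\in[0,t]\},\ \inf\{t:f(t)<0\}\big].
\end{aligned}$$

The first two return $\bot$ if some $f(t)$ is $\bot$. Otherwise the endpoint functions are semicontinuous and bounded. In the third, $\sup\emptyset=0$ and $\inf\emptyset=1$.

*Computable* has its standard meaning for effectively given domains [Escardó 1996; Edalat and Sünderhauf 1999]. All the constants above are computable. The higher-order ones are suprema of interval evaluations on dyadic partitions. Besides this, the proof of Theorem 6.1 uses only two facts about computability. Terms built from computable elements denote computable elements, and $\{k\in\mathbb N:g(k)>0\}$ is recursively enumerable (r.e.) for computable $g\in D_{\mathsf R\to\mathsf R}$.

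## 4 Definability in the Smooth Language ($\lambda_G$)

**Theorem 4.1.** *$\mathcal G=\mathcal C$. That is, a function $\mathbb R^n\to\mathbb R$ is denoted by a $\lambda_G$ program if and only if it is tempered Gevrey and $\mathsf{TC}^0$-computable. In particular, the closed programs of type $\mathsf R$ denote exactly the $\mathsf{TC}^0$-computable reals.*

### 4.1 Evaluating Programs

**Proposition 4.2.** *The class $\mathcal C$ contains the basic functions of $\mathcal G$ and is closed under composition, differentiation, and Gaussian expectation. Differentiation commutes with expectation. For $f\in\mathcal C$, the value $\partial^\alpha f(x)$ is computable within $2^{-N}$ in $\mathsf{TC}^0$, uniformly in $|x|,|\alpha|\le N$.*

*Proof.* Implicit constants depend on the given functions. They do not depend on the integer $c$, which is chosen sufficiently large in each case. The basic functions clearly satisfy the derivative bounds. By (T1), their values are computable in $\mathsf{TC}^0$, using a Taylor polynomial for sine.

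*Composition.* Let $g,f_1,\dots,f_r\in\mathcal C$ have a common constant $C$. For $|x|\le N$ we have $|f_i(x)|\le N^C$. By Faà di Bruno's formula, a derivative of $g(f_1,\dots,f_r)$ of order $1\le k\le N$ is a sum of at most $(rk)^k$ terms. Each has absolute value at most $N^{C^2(k+1)}N^{2Ck}$, so the composite is tempered Gevrey.

To compute it, evaluate the $f_i$ and then $g$, with precision parameter $N^c$. The gradient of $g$ is bounded by $N^{O(1)}$ on the relevant box, so the error is at most $N^{O(1)}2^{-N^c}$.

*Differentiation.* The bounds pass immediately to each fixed derivative. Put $h=2^{-N^c}$. The forward difference quotient $h^{-|\alpha|}\Delta_h^\alpha f(x)$ is an average of $\partial^\alpha f$ over points within $Nh$ of $x$. It thus differs from $\partial^\alpha f(x)$ by at most $N^{O(N)}h$.

This quotient involves at most $(N+1)^n$ values of $f$, with coefficients of total absolute value at most $2^Nh^{-N}$. It suffices to compute those values in parallel within $h^{N+2}$.

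*Expectation.* For $|x|,|\alpha|\le N$ and all $t$,

$$|\partial^\alpha f(x,t)|\le(N+|t|)^{C(|\alpha|+1)}.\tag{2}$$

Minkowski's inequality gives $\mathbb E(N+|t|)^m\le(N+m)^m$ for integers $m\ge1$. Hence we may differentiate under the expectation, and the result is tempered Gevrey.

To compute it, put $G(t)=f(x,t)e^{-t^2/2}$, a Schwartz function of $t$. The $k$th derivative of $e^{-t^2/2}$ is bounded by $(k+|t|)^ke^{-t^2/2}$. With (2) and the Leibniz rule, this gives $\|G^{(N)}\|_1\le N^{O(N)}$. For $h=N^{-c}$, Poisson summation yields

$$\Big|h\sum_{j\in\mathbb Z}G(jh)-\int G\Big|\le\|G^{(N)}\|_1\sum_{m\ne0}\Big(\frac h{2\pi|m|}\Big)^N\le N^{O(N)-cN}.$$

By (2), the terms with $|jh|>N^c$ contribute at most $2^{-cN}$. Evaluate the remaining $2N^{2c}+1$ terms in parallel to polynomially many bits, using a Taylor polynomial for the exponential. Add them, and divide by the corresponding sum for $f=1$. By (T1), all of this is in $\mathsf{TC}^0$. ∎

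Thus $\mathcal G\subseteq\mathcal C$. The rest of the section proves the converse.

### 4.2 Cutoffs, Division, and Sums

By §2, $\mathcal G$ is closed under $\int_0^\infty e^{-s}(\cdot)\,ds$ and $\int_0^1(\cdot)\,du$. An affine substitution gives integrals between any two limits in $\mathcal G$. The class contains

$$\frac1{1+x^2}=\int_0^\infty e^{-s}\cos(xs)\,ds,\qquad\pi=\int_0^1\frac{4\,du}{1+u^2},\qquad\ln2=\int_0^1\frac{2u\,du}{1+u^2}.$$

**Proposition 4.3.** *The class $\mathcal G$ contains:*

1. *a function $\mathrm{inv}$ equal to $1/x$ for $x\ge1$, and the reciprocal of each nonzero constant in $\mathcal G$;*
2. *a function $S$ equal to 0 for $x\le0$ and to 1 for $x\ge1$;*
3. *a nonnegative 1-periodic function $w$ of mean 1 that vanishes at distance $\ge1/4$ from $\mathbb Z$;*
4. *a function $\rho$ equal to $k$ on $[k-1/4,k+1/4]$, for every integer $k$.*

*Proof.* By (1), $\beta(x)=\varphi(x)\varphi(1-x)$ is positive on $(0,1)$ and zero elsewhere. Put $b=\int_0^1\beta$. Then

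$$R(x):=\int_0^1\beta(ux)\,du=b/x\qquad(x\ge1).$$

This function can supply its own normalizing constant. For an integer $M\ge b^{-2}$, we have $M\,R(Mb^2)=1/b$. So $\mathrm{inv}=R/b$ is in $\mathcal G$. For a nonzero constant $a\in\mathcal G$ and a large integer $M$, we have $1/a=Ma\,\mathrm{inv}(Ma^2)$.

Now take

$$S(x)=\frac1b\int_0^x\beta,\qquad w(y)=\frac{\varphi(\cos2\pi y)}{\int_0^1\varphi(\cos2\pi u)\,du},\qquad\rho(y)=\int_0^yw(v+\tfrac12)\,dv.$$

The last integrand vanishes within distance $1/4$ of $\mathbb Z$ and has integral 1 between consecutive integers. ∎

**Proposition 4.4.** *Let $g(x,y)\in\mathcal G$. Some function in $\mathcal G$ equals $\sum_{k=a}^bg(x,k)$ for all real $x$ and all integers $a\le b$. The function $\sum_{j\ge0}2^{-j}g(x,j)$ is also in $\mathcal G$.*

*Proof.* On $[k-1/2,k+1/2]$ we have $w(y)g(x,\rho(y))=w(y)g(x,k)$. The finite sum therefore equals

$$\int_{a-1/2}^{b+1/2}w(y)\,g(x,\rho(y))\,dy.$$

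For the series, put $y(s)=s/\ln2-1/2$ and split the following integral at the multiples of $\ln2$:

$$\int_0^\infty e^{-s}w(y(s))\,g(x,\rho(y(s)))\,ds=\kappa\sum_{j\ge0}2^{-j}g(x,j).$$

Here $\kappa>0$ does not depend on $g$. Taking $g=1$ shows that $\kappa\in\mathcal G$, so we may divide by it. ∎

### 4.3 Threshold Circuits as Programs

**Proposition 4.5.** *Let $d:\mathbb Z^r\to\mathbb Z$ be polynomially bounded and computable in $\mathsf{TC}^0$ from arguments in signed unary. Then $d$ is the restriction of a function in $\mathcal G$.*

*Proof.* Call a relation on integer tuples *expressible* if its indicator is the restriction of a function in $\mathcal G$. For an integer polynomial $P$, the relation $P>0$ is expressible by $S(P)$. Products and $1-(\cdot)$ give the Boolean operations.

Let $L$ be a positive integer polynomial. By Proposition 4.4, the number $\nu$ of $i\in\{0,\dots,L-1\}$ that satisfy an expressible relation is the restriction of a function in $\mathcal G$. Then $S(\nu)$ expresses existential quantification over this range, and $S(2\nu-L)$ expresses majority.

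Encode $k\in\mathbb Z^{r+1}$ as follows. Put $\ell=1+\sum k_i^2$, and write $r+1$ blocks of length $2\ell$. The $i$th block consists of $\ell+k_i$ ones followed by zeros. The length of this string is a polynomial in $k$. The relation "position $p$ holds a one" is a Boolean combination of polynomial inequalities in $(p,k)$.

The encoded graph of $d$ is a $\mathsf{TC}^0$ language. By (T2) and induction on its defining formula, the graph of $d$ is expressible. Finally, choose a positive integer polynomial $B$ with $|d|\le B$, and use

$$d(k)=\sum_{v=-B(k)}^{B(k)}v\cdot[d(k)=v].\qquad∎$$

### 4.4 Completeness

*Proof of Theorem 4.1.* Let $f\in\mathcal C$. We localize $f$, expand each piece in a Fourier series, and expand each coefficient in signed binary digits. Only polynomially many frequencies have a nonzero $j$th digit, so the result can be summed by Proposition 4.4.

*Localization.* Define two functions in $\mathcal G$:

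$$\chi(y)=\prod_i\big(S(y_i+1)-S(y_i)\big),\qquad\psi(y)=\prod_iS(y_i+2)\,S(2-y_i).$$

The function $\chi$ is supported in $[-1,1]^n$, and $\sum_{m\in\mathbb Z^n}\chi(x-m)=1$ by telescoping. The function $\psi$ is supported in $[-2,2]^n$ and equals 1 on $[-1,1]^n$.

Write $\operatorname{cas}=\cos+\sin$. The functions $\operatorname{cas}(k\cdot y)$, $k\in\mathbb Z^n$, form a real orthonormal basis on $[-\pi,\pi]^n$ with normalized measure. On this cube,

$$\psi(y)f(m+y)=\sum_{k\in\mathbb Z^n}a(m,k)\operatorname{cas}(k\cdot y),$$

where

$$a(m,k)=(2\pi)^{-n}\int_{[-2,2]^n}\psi(y)f(m+y)\operatorname{cas}(k\cdot y)\,dy.$$

By Proposition 4.2 and the formula for `integral01`, the class $\mathcal C$ is closed under integration over a fixed rational box. So $a\in\mathcal C$ as a function of real $(m,k)$.

The function $(m,y)\mapsto\psi(y)f(m+y)$ is tempered Gevrey. Integrating by parts $N$ times in a coordinate with $|k_i|=|k|$ gives, for some $C$,

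$$|a(m,k)|\le N^{C(N+1)}|k|^{-N}\qquad(N\ge2,\ |m|\le N,\ k\ne0).\tag{3}$$

For $j\ge0$, put $K(m,j)=(j+2+\sum m_i^2)^{2C+1}$. Taking $N=j+2+\sum m_i^2$ in (3), we obtain

$$|k|>K(m,j)\quad\Longrightarrow\quad|a(m,k)|\le2^{-j-2}.\tag{4}$$

*Digits.* Run the $\mathsf{TC}^0$ algorithm for $a(m,k)$ with precision parameter $|m|+|k|+j+3$. Multiply its output by $2^j$ and round to the nearest integer, with a fixed rule for ties. Call the result $A_j(m,k)$. Then $|A_j-2^ja|\le5/8$. By (4), $A_j=0$ when $|k|>K(m,j)$.

Define

$$d(m,k,0)=A_0,\qquad d(m,k,j)=A_j-2A_{j-1}\quad(j\ge1),$$

and set $d=0$ for $j<0$. The function $d$ is computable in $\mathsf{TC}^0$ from unary arguments. It is polynomially bounded, since $A_0$ is and $|d|\le1$ for $j\ge1$. It vanishes when $|k|>K(m,j)$. Telescoping gives $a(m,k)=\sum_j2^{-j}d(m,k,j)$.

*Summation.* By Propositions 4.5 and 4.4, there is $F\in\mathcal G$ such that, for integer $m$ and real $y$,

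$$F(m,y)=\sum_{j\ge0}2^{-j}\sum_{|k|\le K(m,j)}d(m,k,j)\operatorname{cas}(k\cdot y).$$

The double series converges absolutely because $K$ is polynomial in $j$. Exchanging the sums gives $F(m,y)=f(m+y)$ for $|y|\le1$. Therefore

$$\begin{aligned}f(x)&=\sum_m\chi(x-m)F(m,x-m)\\&=\int_{x+[-2,2]^n}\Big(\prod_iw(v_i)\Big)\,\chi(x-\rho(v))\,F\big(\rho(v),x-\rho(v)\big)\,dv,\end{aligned}$$

where $\rho$ acts coordinatewise. For the second equality, note that if $\chi(x-m)\ne0$, then the whole box $m+[-1/4,1/4]^n$ lies in the domain of integration. The last expression is in $\mathcal G$.

For $n=0$, the same argument has a single coefficient $a=f$. ∎

## 5 Special Functions, Roots, and Differential Equations

Theorem 4.1 turns questions about adding a library operation into questions about complexity.

### 5.1 Analytic Functions

**Corollary 5.1.** *Let $K,K'$ be compact rational boxes with $K$ in the interior of $K'$. If $f$ is real-analytic near $K'$ and $\mathsf{TC}^0$-computable on $K'$, then $f$ agrees on $K$ with a $\lambda_G$ program.*

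*Proof.* Use $S$ to build a cutoff equal to 1 on $K$ and supported inside $K'$. Its product with $f$, extended by zero, is $\mathsf{TC}^0$-computable. It is tempered Gevrey by Cauchy's estimates and the Leibniz rule. ∎

### 5.2 Root-Finding and Optimization

**Corollary 5.2.** *Let $f(x,y)\in\mathcal G$, with $y$ a scalar and $\partial_yf\ge1$ everywhere. The unique solution $y=r(x)$ of $f(x,y)=0$ is in $\mathcal G$.*

*Proof.* We first show that $r$ is tempered Gevrey. We have $|r(x)|\le|f(x,0)|$. Put $h_i=-\partial_{x_i}f\cdot\mathrm{inv}(\partial_yf)\in\mathcal G$ and $L_i=\partial_{x_i}+h_i\partial_y$. A derivative of $r$ of order $k\ge1$ is $L_{i_1}\cdots L_{i_k}y$ evaluated at $(x,r(x))$.

By induction, this is a sum of at most $(2k)^k$ products. Each product has at most $k$ factors, which are derivatives of the $h_i$ of total order at most $k-1$. For $|x|,k\le N$, the sum is bounded by $N^{O(k)}$, as required.

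The same argument applies to the solution $g(x,v)$ of $f(x,y)=v$. Take the one-variable cutoff $\psi$ of §4.4, and evaluate the Fourier series of $\psi(v)g(x,v)$ at $v=0$:

$$r(x)=\sum_{k\in\mathbb Z}a(x,k),\qquad a(x,k)=\frac1{2\pi}\int\psi(v)g(x,v)\cos(kv)\,dv.$$

Substitute $v=f(x,y)$ and put $B=3+f(x,0)^2$. Then

$$a(x,k)=\frac1{2\pi}\int_{-B}^{B}\psi(f(x,y))\,y\,\cos(kf(x,y))\,\partial_yf(x,y)\,dy,$$

so $a\in\mathcal G$. The estimate (3) holds for these coefficients too. Hence $N^{O(1)}$ of them determine $r(x)$ within $2^{-N-1}$ for $|x|\le N$. Evaluating them in parallel shows that $r\in\mathcal C$. ∎

If $u\in\mathcal G$ and $\partial_y^2u\le-1$, apply the corollary to $-\partial_yu$. It follows that $\arg\max_yu$ and $\max_yu$ are programs.

### 5.3 Differential Equations

Write $\mathsf{CH}$ for the counting hierarchy, which is contained in $\mathsf{PSPACE}$.

**Corollary 5.3.** *If $\mathsf{CH}\ne\mathsf{PSPACE}$, there is a skew-symmetric $5\times5$ matrix $A(x,t)$ with entries in $\mathcal G$ for which the solution of*

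$$\partial_ty=A(x,t)\,y,\qquad y(x,0)=e_1$$

*has $y_1\notin\mathcal G$.*

*Proof.* Take $L\in\mathsf{PSPACE}\setminus\mathsf{CH}$. Cai and Furst [1991], using Barrington's construction, give a polynomial $q$ and polynomial-time computable permutations $\tau(z,i)\in S_5$, for $0\le i<T=2^{q(|z|)}$. Their ordered product fixes 1 exactly when $z\in L$. Splitting each factor into four, we may assume that each is a transposition or the identity.

Encode $z$ by the integer $m$ with binary expansion $1z10^{p(|z|)}$. Choose the polynomial $p$ so large that $T\le m$ and $\tau(z,i)$ is computable in time $O(\log m)$. Let $J(m,i)=E_{ab}-E_{ba}$, a difference of matrix units, if $\tau(z,i)=(a\,b)$ with $a<b$. Let $J=0$ on all other integer inputs.

Deterministic logarithmic time is contained in $\mathsf{TC}^0$, so $J$ is computable in $\mathsf{TC}^0$ from unary arguments. Proposition 4.5 extends it to a skew-symmetric matrix over $\mathcal G$. Set

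$$A(x,t)=\tfrac\pi2\,w(t-\tfrac12)\,J\big(x,\rho(t-\tfrac12)\big).$$

For $x=m$, the flow on $[i,i+1]$ is a quarter-turn or the identity. It permutes the coordinate axes by $\tau(z,i)$. Thus $|y_1(m,T)|$ is 1 if $z\in L$ and 0 otherwise.

Suppose $y_1\in\mathcal G$. Then a $\mathsf{TC}^0$ algorithm distinguishes these cases on the input $(1^m,m,T)$. This string has length $2^{|z|^{O(1)}}$, and each of its bits is computable from $z$ in polynomial time. The sentence given by (T2) then expresses $z\in L$ by a fixed number of first-order and majority quantifiers over polynomially long strings, applied to polynomial-time predicates. So $L\in\mathsf{CH}$, a contradiction. ∎

## 6 Definability at All Types ($\lambda_S$)

We now turn to the interval semantics of §3.2. Unrestricted division lets a program detect an arbitrarily small positive number. This makes unbounded search possible.

**Theorem 6.1.**

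1. *In each of $\Lambda+\mathsf{max01}$ and $\Lambda+\mathsf{firstRoot}$, and at every type $\sigma$, an element of $D_\sigma$ is definable by a closed term if and only if it is computable.*
2. *In $\Lambda+\mathsf{integral01}$, the same holds at the types $\mathsf R^n\to\mathsf R$.*
3. *The element $\mathsf{max01}$ is not definable in $\Lambda+\mathsf{integral01}$, even with least-fixed-point operators at all types.*

In §§6.1–6.3, $Q$ is either $\mathsf{integral01}$ or $\mathsf{max01}$.

### 6.1 Tests, Cuts, and Search

Write $\mathord?=[0,1]$ and $\mathbb B=\{0,1,\mathord?\}$. With $\mathrm{cl}(z)=\max(-1,\min(1,z))$, define

$$H(z)=\tfrac12+\tfrac12\,\mathrm{cl}\big(2\sin(\mathrm{cl}(1/\mathrm{cl}(z)))\big).$$

Since $2\sin1>1$, this is 1 if $z>0$ and 0 if $z<0$. In every other case the reciprocal is $\bot$, and $H(z)=\mathord?$.

For a $\mathbb B$-valued $p$, define $\mathrm{cut}\,p$ to be $\mathsf{integral01}\,p$ or $\mathsf{max01}(\lambda t.\,t\cdot p(t))$, according to $Q$. It is always contained in $[0,1]$. If $0\le a\le b\le1$, then

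$$p=1\text{ on }[0,a),\quad p=\mathord?\text{ on }(a,b),\quad p=0\text{ on }(b,1]\quad\Longrightarrow\quad\mathrm{cut}\,p=[a,b].\tag{5}$$

This is immediate for the integral. For the maximum, the only case that could interfere is $a<b$ with $p(b)=1$, which continuity excludes.

In particular, $\mathrm{clip}(z)=\mathrm{cut}(\lambda t.\,H(z-t))$ is always contained in $[0,1]$, and equals $z$ when $z\subseteq[0,1]$. Similarly,

$$\mathrm{asin}(s)=2\,\mathrm{cut}\big(\lambda t.\,H(s-\sin(2t-1))\big)-1$$

equals $\arcsin s$ for real $|s|\le1/2$. We can therefore define $\pi=6\,\mathrm{asin}(1/2)$ and

$$\mathrm{rnd}(y)=y-\frac{\mathrm{asin}(\sin2\pi y)}{2\pi},\qquad\mathrm{hat}(y)=\max\big(0,\ \sin(2\pi y+\tfrac\pi2)-\tfrac78\big).$$

If $y$ is real and $\mathrm{hat}(y)>0$, then $y$ is within $1/12$ of an integer, and $\mathrm{rnd}(y)$ is that integer.

**Proposition 6.2.** *There is a term $\bigvee:(\mathsf R\to\mathsf R)\to\mathsf R$ of $\Lambda+Q$ whose value at $g$ depends only on $g|_{\mathbb N}$. If $g(j)\subseteq[0,1]$ for all $j\in\mathbb N$, then for each $k\in\mathbb N$ and each endpoint,*

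$$c_k\,g(k)^\pm\le\big(\textstyle\bigvee g\big)^\pm\le\sup_jg(j)^\pm,\qquad c_k=\dfrac1{288(k+2)^3}.$$

*Proof.* Put $y=1/t-1$ and

$$\textstyle\bigvee g=Q\big(\lambda t.\ t\cdot\mathrm{hat}(y)\cdot\mathrm{clip}(g(\mathrm{rnd}(y)))\big).$$

At $t=0$ we have $y=\bot$. The last two factors are nevertheless bounded, so the product is 0. At $t>0$, either $\mathrm{hat}(y)=0$ or $\mathrm{rnd}(y)\in\mathbb N$. This proves the dependence claim and the upper bounds.

For $y\in[k,k+1/24]$ we have $\mathrm{hat}(y)\ge1/12$, and $t\,|dt|=(y+1)^{-3}dy$. This proves the lower bounds for the integral, and hence for the maximum. ∎

Nesting $\bigvee$ handles several indices. For families $g,h$ with values contained in $[0,1]$, put $\mathrm{race}(g,h)=H(\bigvee g-\bigvee h)$. The proposition gives

$$\mathrm{race}(g,h)=\begin{cases}1&\text{if some }g(k)>0\text{ and all }h(k)=0,\\0&\text{if some }h(k)>0\text{ and all }g(k)=0,\\\mathord?&\text{if no }g(k)\text{ and no }h(k)\text{ is}>0.\end{cases}\tag{6}$$

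We can now recover an interval from its comparisons with rationals. The numbers $r_{pq}=(p+1)/(p+q+2)$, for $p,q\in\mathbb N$, exhaust $\mathbb Q\cap(0,1)$. Define

$$\mathrm{real}(g)=\mathrm{cut}\Big(\lambda t.\ \mathrm{race}\big(\lambda pq.\ g(p,q)\max(0,r_{pq}-t),\ \ \lambda pq.\ (1-g(p,q))\max(0,t-r_{pq})\big)\Big).$$

Suppose $[a,b]\subseteq[0,1]$ and $g(p,q)=H([a,b]-r_{pq})$. The three cases of (6) apply when $t<a$, $t>b$, and $a<t<b$, respectively. By (5),

$$\mathrm{real}(g)=[a,b].\tag{7}$$

### 6.2 Computable Sequences

**Proposition 6.3.** *For disjoint r.e. sets $W_1,W_0\subseteq\mathbb N^r$, some term of $\Lambda+Q$ equals 1 on $W_1$, equals 0 on $W_0$, and equals $\mathord?$ on the rest of $\mathbb N^r$. Every total computable function $\mathbb N^r\to\mathbb N$ is the restriction of a term.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich 1993], there are integer polynomials $P_i$ such that $k\in W_i$ exactly when $P_i(k,n)=0$ for some tuple $n$ of naturals. By (6), the required term is

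$$\lambda k.\ \mathrm{race}\big(\lambda n.\max(0,1-P_1(k,n)^2),\ \ \lambda n.\max(0,1-P_0(k,n)^2)\big).$$

For a computable $F$, the first part defines $H(1/(F(k)+2)-r_{pq})$ at natural arguments. Apply (7), take the reciprocal, and subtract 2. ∎

From now on we use pairing functions and other computable operations on indices freely.

### 6.3 Codes at All Types

The next proposition implements the coding behind Plotkin's [1978] universal domain without recursion.

**Proposition 6.4.** *For each type $\sigma$ there are terms*

$$\mathrm{enc}_\sigma:\sigma\to(\mathsf R\to\mathsf R),\qquad\mathrm{dec}_\sigma:(\mathsf R\to\mathsf R)\to\sigma$$

*of $\Lambda+Q+\mathsf{max01}$ with the following properties.*

* *$\mathrm{enc}_\sigma(x)(k)\in\mathbb B$ for all $k\in\mathbb N$.*
* *$\mathrm{dec}_\sigma(g)$ depends only on $g|_{\mathbb N}$.*
* *$\mathrm{dec}_\sigma(\mathrm{enc}_\sigma(x))=x$ for all $x\in D_\sigma$.*

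*For $\sigma=\mathsf R^n\to\mathsf R$, the decoder lies in $\Lambda+Q$.*

*Proof.* We use induction on $\sigma$.

*Reals.* The map $\theta(t)=1/(1-t)-1/t$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Both of its summands increase, so interval evaluation is exact on compact subintervals of $(0,1)$. Also $\theta([0,1])=\bot$. Encode $x$ by the values $H(x-\theta(r_{pq}))$, and decode by $\theta(\mathrm{real}(g))$. Correctness follows from (7), with $[a,b]=[0,1]$ when $x=\bot$.

*Products.* Interleave the two codes.

*Functions.* Let $F\in D_{\sigma\to\tau}$. A sequence $u\in\mathbb B^{\mathbb N}$ extends to an element of $D_{\mathsf R\to\mathsf R}$: return $u_j$ on intervals contained in $(j-1/2,j+1/2)$, and $\bot$ otherwise. This extension is Scott-continuous in $u$. Hence

$$F_k(u)=\mathrm{enc}_\tau\big(F(\mathrm{dec}_\sigma u)\big)(k)$$

is a well-defined Scott-continuous map $\mathbb B^{\mathbb N}\to\mathbb B$ for each $k\in\mathbb N$.

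Call a sequence *finite* if all but finitely many entries are $\mathord?$. Enumerate the finite sequences as $e_0,e_1,\dots$ by ternary digits, so that $e_n(j)=\mathord?$ for $j>n$. By Proposition 6.3, the indicators $\epsilon^b(n,j)=[e_n(j)=b]$, for $b\in\{0,1\}$, are definable. Put

$$T_n(u)=H\Big(\tfrac12c_n-\textstyle\bigvee_j\big(\epsilon^1(n,j)(1-u_j)+\epsilon^0(n,j)u_j\big)\Big).$$

By Proposition 6.2, $T_n(u)$ is 1 if $e_n\sqsubseteq u$. It is 0 if the two sequences have opposite bits somewhere, and it is $\mathord?$ otherwise.

For $t\in[0,1]$, define

$$u_{n,t}(j)=\epsilon^1(n,j)+\big(1-\epsilon^1(n,j)-\epsilon^0(n,j)\big)\,H\big(\sin(2^j\pi/t)\big).$$

Then $u_{n,0}=e_n$, and every $u_{n,t}$ extends $e_n$. Moreover, each finite extension of $e_n$ lies below some $u_{n,t}$. Indeed, for nondyadic $1/t\in(2,4)$, the signs of $\sin(2^j\pi/t)$ read off the binary digits of $1/t$ from the units place onward. Finitely many of these can be prescribed freely.

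Encode $F$ by the values

$$A^1_{n,k}=1-\mathsf{max01}\big(\lambda t.\,1-F_k(u_{n,t})\big),\qquad A^0_{n,k}=1-\mathsf{max01}\big(\lambda t.\,F_k(u_{n,t})\big).$$

They lie in $\mathbb B$. Monotonicity and continuity of $F_k$ give

$$A^b_{n,k}=1\iff F_k(e_n)=b,\qquad A^b_{n,k}=0\iff F_k(v)=1-b\text{ for some }v\sqsupseteq e_n.\tag{8}$$

We claim that, for every $u$,

$$F_k(u)=\mathrm{race}\big(\lambda n.\,T_n(u)A^1_{n,k},\ \ \lambda n.\,T_n(u)A^0_{n,k}\big).\tag{9}$$

Suppose $F_k(u)=1$. By continuity, some $e_n\sqsubseteq u$ has $F_k(e_n)=1$, so the first family contains a 1. Now take any $e_m$. If it conflicts with $u$, then $T_m(u)=0$. Otherwise it has a common extension with $u$, on which $F_k=1$, and (8) gives $A^0_{m,k}=0$. Thus the second family vanishes, and (6) proves the claim. The case $F_k(u)=0$ is symmetric. If $F_k(u)=\mathord?$, then neither family contains a 1, and (6) gives $\mathord?$.

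Given the code $A$ and an argument $x$, the decoder puts $u=\mathrm{enc}_\sigma(x)$ and applies $\mathrm{dec}_\tau$ to the right side of (9), viewed as a sequence in $k$. That sequence is the code of $F(x)$, so the result is $F(x)$. By Proposition 6.2 and the induction hypothesis, the decoder depends only on the entries of its input at natural indices.

Apart from its possible role as $Q$, the constant $\mathsf{max01}$ occurs only in encoders at function types. The decoder at $\mathsf R^n\to\mathsf R$ uses none of these. ∎

*Proof of Theorem 6.1(1) and (2).* Definable elements are computable. Conversely, if $x$ is computable, so is $\mathrm{enc}_\sigma(x)$. The sets of naturals on which it equals 1 and 0 are then r.e. Proposition 6.3 gives a term $g$ that agrees with it on $\mathbb N$, and $\mathrm{dec}_\sigma(g)$ denotes $x$. This proves (2), and it proves (1) for $\mathsf{max01}$.

The proof used the values of $\mathsf{max01}$ only on functions with $f(t)\subseteq[0,1]$ for all real $t\in[0,1]$. On these functions it equals

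$$\mathsf{firstRoot}\Big(\lambda y.\ \tfrac58-\mathsf{firstRoot}\big(\lambda t.\ \min(\tfrac34-t,\ y-f(\min(2t,1)))\big)\Big).$$

To check this, let $\mathsf{max01}\,f=[a,b]$. The supremum $b$ is attained, by upper semicontinuity.

* If $y>b$, the inner root is $3/4$.
* If $y<a$, its upper endpoint is at most $1/2$.
* If $a\le y\le b$, it contains $[1/2,3/4]$.

So the outer function is positive exactly for $y<a$ and negative exactly for $y>b$. Its first root is $[a,b]$. This proves (1) for $\mathsf{firstRoot}$. ∎

**Corollary 6.5.** *In $\Lambda+\mathsf{max01}$ and in $\Lambda+\mathsf{firstRoot}$, integration and all least-fixed-point operators are definable. Two closed terms have the same denotation if and only if they give the same interval in every closed context of type $\mathsf R$.*

*Proof.* These operators are computable. Distinct denotations have distinct codes, so some context $\mathrm{enc}_\sigma([\cdot])(k)$ separates them. The converse holds because the semantics is compositional. ∎

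### 6.4 Integration Is Weaker than Optimization

*Proof of Theorem 6.1(3).* We define a logical relation on triples $(x,y,(y_N)_{N\in\mathbb N})$ of each type. Every related triple must satisfy $y_N\sqsubseteq y$ for all $N$. In addition:

* At $\mathsf R$, we require $\operatorname{dist}(x,y_N)\to0$, where $\operatorname{dist}$ is the infimum distance between two sets.
* At products, the components must be related.
* At function types, application must take related triples to related triples.

Denotations are monotone in their environments, so the usual induction on terms applies. It shows that every closed term is related to itself, provided that every constant is.

*First-order constants.* If the result on $x$ is $\bot$, or is $\sin\bot$, the distance is 0. Otherwise $x$ is a compact box in the open domain of the operation. The boxes $y_N$ contain points whose distance to $x$ tends to 0, and uniform continuity near $x$ gives the claim.

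*Integration.* Let $(f,g,(g_N))$ be related. Applying it to the constant triple at a real $t$ shows that $\delta_N(t)=\operatorname{dist}(f(t),g_N(t))\to0$. If the integral of $f$ or of $g$ is $\bot$, there is nothing to prove. Otherwise the Borel functions $\delta_N$ are bounded by $\operatorname{dist}(f(t),g(t))$, which is bounded on $[0,1]$. By dominated convergence,

$$\operatorname{dist}(\mathsf{integral01}\,f,\ \mathsf{integral01}\,g_N)\le\int_0^1\delta_N\to0.$$

*Fixed points.* By induction on types, $(\bot,y,(y_N))$ is related whenever $y_N\sqsubseteq y$ for all $N$. The relation is also closed under suprema of increasing sequences in its first component. At $\mathsf R$, this holds because nested compact intervals converge in the Hausdorff metric, and it lifts pointwise to other types.

If $(F,G,(G_N))$ is related, induction on $k$ shows that $(F^k\bot,\mathrm{fix}\,G,(\mathrm{fix}\,G_N))$ is related. Take the supremum over $k$.

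*Maximization is not related to itself.* Let $f$ and $g$ be the constant functions 0 and 1. Let $g_N(I)=1$ if $I\subseteq(\frac1{N+2},\frac1{N+1})$, and let $g_N(I)=\mathord?$ otherwise. Then $g_N\sqsubseteq g$.

If $y_N\sqsubseteq y$ for all $N$, the sets $y_N$ have a common point. So $g_N(y_N)=\mathord?$ for all but at most one $N$, and $(f,g,(g_N))$ is related. However, $\mathsf{max01}\,f=0$, while $\mathsf{max01}\,g_N=1$ for every $N$. ∎

## 7 Discussion

### 7.1 Expressiveness and Derivatives

Every computable real function on a compact rational interval is the restriction of a computable element of $D_{\mathsf R\to\mathsf R}$ [Edalat and Sünderhauf 1999]. By Theorem 6.1(2), it has a closed formula in arithmetic, $\max$, sine, and integration.

This includes Myhill's [1971] computable $C^1$ function whose derivative is not computable. So no implementation with these values can compute the derivative of every term that denotes a $C^1$ function. In $\lambda_G$, by contrast, the formal rules of differentiation are always valid, and the whole derivative tower is computable in $\mathsf{TC}^0$.

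Theorem 4.1 also shows why it is hard to prove that a familiar constant has no formula. A polynomial-time computable real that is not a $\lambda_G$ constant would separate $\mathsf P$ from uniform $\mathsf{TC}^0$.

### 7.2 Scope

The primitive `gauss` is not a constant of $\lambda_S$, and $\lambda_G$ has no nonsmooth operations. Theorem 4.1 concerns first-order types. The depth and polynomial degree of its circuits depend on the program, and we make no claim of practical efficiency.

Theorem 6.1 concerns the Scott model of interval values. It does not assert definability in the presheaf model of derivative towers of Sherman et al. Its terms pass through singularities, where those towers may be $\bot$. The separation in part (3) uses interval-valued arguments and does not address maximization restricted to total functions.

## 8 Related Work

Table 1 compares our results with the closest definability theorems.

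| Work | Source of unbounded computation | What is obtained |
|---|---|---|
| Escardó [1996]; Edalat and Escardó [2000] | recursion | computable elements at all types |
| Di Gianantonio and Edalat [2013] | recursion | computable Lipschitz functions, with first derivatives |
| Bournez et al. [2017] | differential equations and a limit | polynomial-time real functions |
| Laczkovich and Ruzsa [2000] | closed formulas | uniform approximation of continuous functions |
| Theorem 4.1 | closed formulas | tempered Gevrey $\mathsf{TC}^0$ functions, with all derivatives |
| Theorem 6.1(1) | closed formulas | computable elements at all types, values only |

*Table 1. Definability results for languages of real functions.*

Plotkin [1977] proved that PCF with parallel conditionals and an existential quantifier defines all computable elements of its model, and that the quantifier is necessary. Escardó [1996] proved universality for real numbers using definable retractions. Edalat and Escardó [2000] studied both integration and maximization in Real PCF, and proved universality with maximization. Our §6.3 uses the retraction method and Plotkin's [1978] coding. What is new is that recursion and discrete types can be omitted. Theorem 6.1(3) is an analogue, for integration, of Plotkin's separation.

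The idea of importing Diophantine problems into analysis through sine is due to Richardson [1968]. Buser and Scarpellini [2007] represent r.e. sets by the nonzero Fourier coefficients of functions built with integration and differential equations. Smooth steps and periodic clocks are familiar in analog computation, for example in Campagnolo et al. [2002]. There a one-sided function is taken as a primitive, whereas we derive one from Gaussian expectation.

Labhalla et al. [2001] and Kawamura et al. [2015] identified Gevrey regularity as a condition under which integration and maximization preserve polynomial time. Konečný and Neumann [2017] give polynomial-time evaluation for a univariate language that includes nonsmooth operations. Tent and Ziegler [2009] bound the complexity of periods. Jeřábek [2012, 2022] treats constant-degree root-finding and elementary functions in $\mathsf{TC}^0$. Proposition 4.2 belongs to this line of upper bounds. We know of no earlier converse showing that every function of the corresponding regularity and complexity has an exact formula without recursion or limits.

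## 9 Conclusion

Programs built from sine, arithmetic, and operators that bind a real variable admit exact descriptions. With Gaussian expectation and no singular operations, the first-order programs are the tempered Gevrey functions in uniform $\mathsf{TC}^0$, and all their derivatives can be computed in that class. With the partial operations of $\lambda_S$, either maximization or root-finding defines every computable element of the interval-domain model, including recursion itself.

## References

* D. A. M. Barrington, N. Immerman, and H. Straubing. 1990. On uniformity within NC¹. *J. Comput. Syst. Sci.* 41.
* O. Bournez, D. S. Graça, and A. Pouly. 2017. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. *J. ACM* 64.
* P. Buser and B. Scarpellini. 2007. Undecidable propositions by ODE's. *Ann. Acad. Sci. Fenn. Math.* 32.
* J.-Y. Cai and M. Furst. 1991. PSPACE survives constant-width bottlenecks. *Int. J. Found. Comput. Sci.* 2.
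* M. L. Campagnolo, C. Moore, and J. F. Costa. 2002. An analog characterization of the Grzegorczyk hierarchy. *J. Complexity* 18.
* P. Di Gianantonio and A. Edalat. 2013. A language for differentiable functions. *FoSSaCS*.
* A. Edalat and M. H. Escardó. 2000. Integration in Real PCF. *Inf. Comput.* 160.
* A. Edalat and P. Sünderhauf. 1999. A domain-theoretic approach to computability on the real line. *Theor. Comput. Sci.* 210.
* M. H. Escardó. 1996. Real PCF extended with ∃ is universal. *Advances in Theory and Formal Methods of Computing*.
* W. Feller. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
* W. Hesse, E. Allender, and D. A. M. Barrington. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65.
* N. Immerman. 1999. *Descriptive Complexity*. Springer.
* E. Jeřábek. 2012. Root finding with threshold circuits. *Theor. Comput. Sci.* 462.
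* E. Jeřábek. 2022. Elementary analytic functions in VTC⁰. arXiv:2206.12164.
* A. Kawamura, N. Müller, C. Rösnick, and M. Ziegler. 2015. Computational benefit of smoothness. *J. Complexity* 31.
* M. Konečný and E. Neumann. 2017. Representations and evaluation strategies for feasibly approximable functions. arXiv:1710.03702.
* S. Labhalla, H. Lombardi, and E. Moutai. 2001. Espaces métriques rationnellement présentés et complexité. *Theor. Comput. Sci.* 250.
* M. Laczkovich and I. Z. Ruzsa. 2000. Elementary and integral-elementary functions. *Illinois J. Math.* 44.
* Y. Matiyasevich. 1993. *Hilbert's Tenth Problem*. MIT Press.
* J. Myhill. 1971. A recursive function, defined on a compact interval and having a continuous derivative that is not recursive. *Michigan Math. J.* 18.
* G. D. Plotkin. 1977. LCF considered as a programming language. *Theor. Comput. Sci.* 5.
* G. D. Plotkin. 1978. $\mathbb T^\omega$ as a universal domain. *J. Comput. Syst. Sci.* 17.
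* D. Richardson. 1968. Some undecidable problems involving elementary functions of a real variable. *J. Symb. Log.* 33.
* B. Sherman, J. Michel, and M. Carbin. 2021. $\lambda_S$: Computable semantics for differentiable programming with higher-order functions and datatypes. *Proc. ACM Program. Lang.* 5 (POPL).
* K. Tent and M. Ziegler. 2009. Low functions of reals. arXiv:0903.1384.
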